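# Specifying Credal Sets With a Single Curved Construct

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic answer set programs with sharp probabilities specify the infinitely monotone credal sets, and programs with non-strict linear constraints on probabilities specify the polytopes. We determine what comes next. Take any closed convex semialgebraic credal set that is not a polytope, and allow it as an annotation. We prove that finitely many independent copies of this one construct, together with sharp real probabilities, exactly specify any given closed convex semialgebraic credal set whose members all have the same support. Hence, on credal sets with constant support, every language built from closed convex semialgebraic constructs captures one of only three classes. The support condition cannot be dropped. No finite family of such constructs specifies all closed convex semialgebraic credal sets on three outcomes. Moreover, the mixtures of binomial distributions with $L\ge 2$ trials cannot be specified by such constructs with fewer than $L+1$ outcomes, even if conditioning is allowed.

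**Keywords:** probabilistic logic programming, credal sets, strong independence, semialgebraic sets.

## 1. Introduction

A probabilistic logic program builds a large model from small independent choices. Mauá and Cozman [12] asked which credal sets can be built in this way. They showed that sharp probabilities yield exactly the infinitely monotone credal sets. They also showed that every finitely generated credal set can be obtained once choices carry intervals or linear constraints, as in

```
P::sun;Q::cloud;R::rain :- P >= Q, Q >= R.
```

Many assessments are not linear. Here is a Euclidean neighborhood of an estimate:

```
P::sun;Q::cloud;R::rain :-
    (P-0.5)^2 + (Q-0.3)^2 + (R-0.2)^2 <= 0.01.
```

One could equally use a chi-square neighborhood, a cubic constraint, or two tosses of a coin of unknown bias. Each such *construct* gives a language. One might expect a large hierarchy of these languages, ordered by the dimension, degree and singularities of their constructs. After all, distinct ground rules select their probabilities separately, and a program sees only one outcome of each rule. It has no evident means of imposing a new constraint.

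We show that the hierarchy collapses. Call a closed convex semialgebraic construct *curved* if it is not a polytope. Our main result, Theorem 4, is that **any one curved construct specifies every closed convex semialgebraic credal set with constant support**. The specification is exact, and uses only acyclic rules and sharp real probabilities. Thus copies of the small disc above produce sets of any dimension and degree, including sets that have no semidefinite representation.

This settles the expressivity of all such languages at once on credal sets with constant support. A language captures the infinitely monotone sets, or the polytopes, or all closed convex semialgebraic sets (Theorem 5). The two classes found in [12] are the first two of exactly three.

Without constant support the collapse fails. No finite family of semialgebraic constructs is universal, even on three outcomes (Theorem 8). Neither is an infinite family with a bounded number of outcomes per construct. A witness comes from the alternative semantics whose analysis is left open in [12, Section 4.3], in which the groundings of a rule share their probabilities. Under that semantics the program

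```
[0,1]::heads(X) :- toss(X).
```

describes $L$ tosses of one coin. For $L\ge2$ we prove that its credal set cannot be assembled from independent semialgebraic constructs with fewer than $L+1$ outcomes, and this bound is tight (Theorem 10). If the interval is changed to `[0.01,0.99]`, the disc above suffices for every $L$.

The closest earlier results outside logic programming are of three kinds. Bernoulli factories [10, 14] transform coins of unknown bias, but use repeated tosses with the *same* bias, which is the resource we lack. Miltzow and Schmiermann [13] showed that curved constraints, together with addition constraints, make continuous constraint satisfaction hard for the existential theory of the reals. There, different constraints may share variables. Finally, Scheiderer [15] found convex semialgebraic sets without semidefinite representations, and Fawzi [7] showed that sets of separable quantum states give further examples. Our theorem implies that every compact convex semialgebraic set is a linear image of the separable states of finitely many qubits.

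## 2. Background

We fix our conventions on credal sets and programs, and then state the geometric results that we use.

### 2.1. Imprecise Probability Models

Write $[m]=\{1,\dots,m\}$, and let $\Delta_m\subset\mathbb R^m$ be the set of distributions on $[m]$. In this paper a *credal set* is a nonempty closed convex subset of some $\Delta_m$. It is *finitely generated* if it is a polytope, and *infinitely monotone* if it consists of the distributions that dominate a belief function. It has *constant support* if all its members have the same support. In particular, a credal set has constant support if every outcome has positive lower probability.

A map of several vector arguments is *multi-affine* if it is affine in each argument. A *table* is a map $T:[m_1]\times\dots\times[m_N]\to\Delta_n$. It defines

$$\Phi_T(p_1,\dots,p_N)=\sum_{\lambda}T(\lambda)\prod_{j=1}^Np_j(\lambda_j).\tag{1}$$

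Every multi-affine map $\Delta_{m_1}\times\dots\times\Delta_{m_N}\to\Delta_n$ has this form, where $T$ lists its values at tuples of vertices.

The $N$th *strong power* of a credal set $D$ is the convex hull of the products $p_1\otimes\dots\otimes p_N$ with all $p_j\in D$.

### 2.2. Probabilistic Logic Programming

We use the syntax of [12] with more general annotations. A *construct* of *arity* $m$ is a credal set $D\subseteq\Delta_m$. A *$D$-rule* is an annotated disjunctive rule with $m$ head atoms whose probability vector is constrained to lie in $D$. For a family $\mathcal D$ of constructs, a *$\mathcal D$-program* is a finite set of disjunctive normal rules, sharp annotated disjunctive rules, and $D$-rules with $D\in\mathcal D$. Sharp probabilities may be any real numbers in $[0,1]$.

Programs are grounded first, and each ground $D$-rule selects its own member of $D$. A composite choice then picks one head atom from each annotated rule, independently. We assume that every composite choice leads to at least one stable model. Its probability may be divided in any way among those stable models.

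Suppose that every stable model contains exactly one of the atoms `x(1)`, ..., `x(n)`. The program *specifies* the convex hull of all the resulting distributions on $[n]$. The lower envelope of this set is the extended credal semantics of [12].

Selecting one stable model for each composite choice, and summing out the sharp choices, produces a table. Thus a program whose ground rules use the constructs $D_1,\dots,D_N$ specifies

$$\operatorname{conv}\bigcup_{T\in\mathcal T}\Phi_T(D_1\times\dots\times D_N)\tag{2}$$

for a finite set $\mathcal T$ of tables.

Conversely, let $T$ be a table. Write a $D_j$-rule with head atoms `c(j,1)`, `c(j,2)`, ... and no body literals for each $j$. For each $\lambda$, add the sharp rule

```
T(λ)_1::x(1);...;T(λ)_n::x(n) :- c(1,λ_1),...,c(N,λ_N).
```

This acyclic, negation-free program specifies $\operatorname{conv}\Phi_T(D_1\times\dots\times D_N)$.

### 2.3. Semialgebraic Sets

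A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities with real coefficients. A map is semialgebraic if its graph is, and it is *Nash* if it is also analytic.

The following facts are standard [2]. Polynomial images, closures and convex hulls of semialgebraic sets are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable is analytic outside finitely many points. As $t\downarrow0$, such a function is either eventually zero or asymptotic to $ct^w$ with $c\ne0$ and $w$ rational.

We also use four theorems.

- **Łojasiewicz** [2, Corollary 2.6.7]. Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set. If $g$ vanishes wherever $f$ does, then $|g|\le C|f|^{1/\alpha}$ for some $C$ and some $\alpha\ge1$.
- **Artin–Mazur** [2, Theorem 8.4.4], in local form. Near any point, a Nash map $\xi$ on $\mathbb R^r$ consists of the first coordinates of a Nash map $\zeta$ that solves a polynomial system $P(y,\zeta(y))=0$, where the Jacobian of $P(y,z)$ with respect to $z$ is square and invertible at $(y,\zeta(y))$.
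- **Carbone–Fernando** [3]. A compact semialgebraic set of dimension $r$ that is connected by analytic paths is the image of the closed unit ball under a Nash map defined on $\mathbb R^r$. Convex sets are connected by analytic paths.
- **Klee** [11]. A bounded convex set in $\mathbb R^m$ is a polytope if all its linear images in $\mathbb R^2$ are polytopes.

All norms below are Euclidean.

## 3. Specifying Credal Sets With Constant Support

We begin with an example in which two independent parabolas produce a cubic. Consider the number of heads in two tosses of a coin of unknown bias, with mixtures over the bias allowed. Let $a$ be the expected fraction of heads and $b$ the probability of two heads. The construct is then described by $a^2\le b\le a$.

Take two copies $(a_1,b_1)$ and $(a_2,b_2)$, and form the multi-affine functions

$$\bar a=\frac{a_1+a_2}2,\qquad c=\frac{b_1a_2+a_1b_2}2+\frac{b_1+b_2-2a_1a_2}4 .$$

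A direct calculation gives

$$4(c-\bar a^3)=(1-\bar a)(a_1-a_2)^2+(1+2a_2)(b_1-a_1^2)+(1+2a_1)(b_2-a_2^2).$$

Hence $c\ge\bar a^3$, with equality when both copies select the same point of the parabola. Nothing forces the copies to agree, but disagreement only moves $(\bar a,c)$ to the permitted side of the curve.

We must reproduce this effect for an arbitrary curved construct and an arbitrary target. We must also obtain probabilities, whereas $c=-1/8$ when each copy shows exactly one head. Three lemmas prepare the construction.

### 3.1. Polynomial Parameterizations

The first lemma is an auxiliary fact about the target. Fernando and Ueno [8] obtained such parameterizations for polytopes, ellipsoids and other families, and contraction towards an interior point is central to their work. We combine that idea with one step of Newton's method.

**Lemma 1** *Let $K\subset\mathbb R^r$ be compact, convex and semialgebraic, and suppose it contains the ball of radius $\kappa>0$ about the origin. Then $K=F([0,1]^k)$ for some $k$ and some polynomial map $F$.*

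**Proof** Let $B$ be the closed unit ball of $\mathbb R^r$, and take a Nash map $\varphi$ with $\varphi(B)=K$. The Nash map $\xi(y)=\varphi\big(2y/(1+|y|^2)\big)$ sends $\mathbb R^r$ into $K$ and $B$ onto $K$.

Fix $y_0\in B$. Take $\zeta$ and $P$ from the Artin–Mazur theorem, and write $J=\partial P/\partial z$. Let $W$ be a square matrix of new variables. Let $R(y,z,W)$ consist of the first $r$ coordinates of $z-WP(y,z)$, and put

$$Q(y,z,W)=|P(y,z)|^2+|I-WJ(y,z)|^2 .$$

We work near the point $\big(y_0,\zeta(y_0),J(y_0,\zeta(y_0))^{-1}\big)$. With $v=z-\zeta(y)$, Taylor's formula gives $P(y,z)=J(y,z)v+O(|v|^2)$. Therefore $|v|=O(|P|)$, and

$$z-WP-\zeta(y)=(I-WJ)v+O(|v|^2)=O(Q).$$

So there are $c>0$ and a closed box centered at that point on which $|R-\xi(y)|\le\kappa cQ$ and $cQ\le1$.

On this box the polynomial map $H=(1-cQ)R$ differs from $(1-cQ)\xi(y)$ by at most $\kappa cQ$. Its value is thus a convex combination of $\xi(y)$ and a point of norm at most $\kappa$, and lies in $K$. For $y$ near $y_0$, the point $\big(y,\zeta(y),J(y,\zeta(y))^{-1}\big)$ is in the box, and there $H=\xi(y)$.

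By compactness of $B$, the images of finitely many such maps cover $K$. Rescale their boxes to unit cubes in disjoint sets of variables. Then merge the maps two at a time, replacing $H$ and $H'$ by $tH+(1-t)H'$ with a new variable $t\in[0,1]$. ■

### 3.2. Independent Copies

A program can only compute multi-affine maps, so we replace each argument of a polynomial by $N$ separate arguments. The replacement is a U-statistic [9], and an error of order $1/N$ is familiar from finite de Finetti theorems [6]. What matters here is that the error is also proportional to the disagreement among the copies.

For points $x_1,\dots,x_N$ with mean $\bar x$, write $\operatorname{Var}(x_1,\dots,x_N)=\frac1N\sum_i|x_i-\bar x|^2$.

**Lemma 2** *Let $Y\subset\mathbb R^d$ be compact and convex, and let $f:(\mathbb R^d)^k\to\mathbb R^r$ be polynomial. There is a constant $C$ such that, for all large $N$, some multi-affine map $f_N:(\mathbb R^d)^{kN}\to\mathbb R^r$ satisfies*

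$$\big|f_N\big((x_{ji})_{j\le k,\,i\le N}\big)-f(\bar x_1,\dots,\bar x_k)\big|\le\frac CN\sum_{j=1}^k\operatorname{Var}(x_{j1},\dots,x_{jN})\tag{3}$$

*whenever all $x_{ji}\in Y$. Here $\bar x_j$ is the mean of $x_{j1},\dots,x_{jN}$.*

**Proof** First let $k=1$ and let $f(x)=x[c_1]\cdots x[c_s]$ be a monomial, where $x[c]$ denotes a coordinate of $x$. For $N\ge2s$, define

$$f_N=\mathbb E\big[x_{I_1}[c_1]\cdots x_{I_s}[c_s]\big],$$

where $I_1,\dots,I_s$ are drawn uniformly from $[N]$ without replacement. The indices are distinct, so $f_N$ is multi-affine.

Substitute $x_i=\bar x+u_i$ and expand. The term with no factor from the $u_i$ is $f(\bar x)$. Terms with one such factor vanish, since $\sum_iu_i=0$.

Consider a term with $q\ge2$ such factors, and relabel their indices as $I_1,\dots,I_q$. We have

$$\mathbb E[u_{I_q}\mid I_1,\dots,I_{q-1}]=-\frac{u_{I_1}+\dots+u_{I_{q-1}}}{N-q+1}.$$

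The expected product of the $q$ factors is therefore at most, in absolute value,

$$\frac1{N-q+1}\sum_{l<q}\mathbb E\big[|u_{I_1}|\cdots|u_{I_{q-1}}|\,|u_{I_l}|\big]\le\frac{(q-1)(\operatorname{diam}Y)^{q-2}}{N-q+1}\operatorname{Var}(x_1,\dots,x_N).$$

The other factors of the term are coordinates of $\bar x$, which are bounded. This proves (3) for one monomial with $k=1$.

For general $k$, a monomial is a product of one monomial in each argument. Replace each of these as above. All factors are bounded independently of $N$, so the error of the product is at most a constant times the sum of the errors of the factors. Finally, extend by linearity. ■

### 3.3. Curved Constructs

For a compact convex set $X$ and $x\in X$, let $\rho_X(x)$ be the supremum of $\operatorname{Var}(x_1,\dots,x_N)$ over all finite lists of points of $X$ with mean $x$. The next lemma gives a polynomial bound on $\rho_X$ that vanishes on a continuum of points. This is the only place where curvature is used.

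**Lemma 3** *Let $D\subseteq\Delta_m$ be a semialgebraic construct that is not a polytope. There are a linear map $\pi:\mathbb R^m\to\mathbb R^2$ and polynomials $h,s$ on $\mathbb R^4$ such that, for $X=\pi(D)\times\pi(D)$ and $Y=\pi(\Delta_m)\times\pi(\Delta_m)$:*

1. *$h\ge\rho_X$ on $X$;*
2. *$s(Y)\subseteq[0,1]$;*
3. *$s$ maps $\{x\in X:h(x)=0\}$ onto $[0,1]$.*

**Proof** By Klee's theorem, choose $\pi$ so that $E=\pi(D)$ is not a polytope. Use coordinates $(a,b)$ in the plane. The lower and upper boundaries of $E$ are graphs of semialgebraic functions, and they are not both piecewise affine. After possibly reversing the sign of $b$, the lower boundary is the graph of a convex function $\psi$ that is analytic with $\psi''>0$ on some open interval.

Let $g(a,b)$ be a nonzero polynomial of least degree in $b$ that vanishes on the graph over this interval. By minimality, $\partial g/\partial b$ is nonzero at some point $w_0=(a_0,\psi(a_0))$ of that graph. Choose the sign of $g$ so that this derivative is positive.

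For small $\delta>0$, let $U$ be the closed disc of radius $2\delta$ about $w_0$. There is $\gamma>0$ such that every $(a,b)\in E\cap U$ satisfies

$$g(a,b)\ge\gamma\,(b-\psi(a)),\tag{4}$$

$$\psi(a')\ge\psi(a)+\psi'(a)(a'-a)+\gamma(a'-a)^2\quad\text{for all $a'$ in the domain of }\psi.\tag{5}$$

Inequality (4) follows from the mean value theorem. For $|a'-a|\le\delta$, inequality (5) follows from a positive lower bound on $\psi''$ over $[a_0-3\delta,a_0+3\delta]$. For other $a'$, convexity keeps $\psi$ above its tangent by a fixed positive amount, and the domain of $\psi$ is bounded.

Suppose points $(a_i,b_i)\in E$ have mean $(a,b)\in U$. Put

$$\sigma_i=b_i-\psi(a)-\psi'(a)(a_i-a).$$

These numbers are uniformly bounded, their mean is $\bar\sigma=b-\psi(a)$, and $\sigma_i\ge\gamma(a_i-a)^2$ by (5). Hence the variance of the $a_i$ is at most $\bar\sigma/\gamma$, and the variance of the $\sigma_i$ is at most $\bar\sigma\max_i\sigma_i$. Since

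$$b_i-b=\sigma_i-\bar\sigma+\psi'(a)(a_i-a),$$

the variance of the $b_i$ is $O(\bar\sigma)$ as well. With (4), this gives a constant $C_1$ such that $\rho_E\le C_1g$ on $E\cap U$.

Away from $w_0$ the polynomial $g$ may vanish or be negative on $E$. The second copy of $E$ removes this difficulty. Define

$$h(w,w')=C_1\big(g(w)+g(w')\big)+C_2\big(|w-w_0|^2+|w'-w_0|^2-\delta^2\big)^2 .$$

Let $(w,w')\in X$. If both points lie in $U$, then $h(w,w')\ge\rho_E(w)+\rho_E(w')\ge\rho_X(w,w')$. Otherwise the last term is at least $9C_2\delta^4$. As $g$ is bounded on $E$ and $\rho_X$ is bounded, a large $C_2$ gives property 1.

Take a nondegenerate interval $A$ about $a_0$ over which the graph of $\psi$ stays within distance $\delta$ of $w_0$. Let $w=(a,\psi(a))$ with $a\in A$. By the intermediate value theorem, some point $w'$ of the graph over $[a_0,a_0+\delta]$ satisfies $|w-w_0|^2+|w'-w_0|^2=\delta^2$. Then $h(w,w')=0$. So the first coordinate takes every value in $A$ on the zeros of $h$ in $X$.

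Finally, rescale the range of the first coordinate on $Y$ affinely to $[-1,1]$. Let $s=(1+\mathrm{Ch}_M)/2$ in this rescaled coordinate, where $\mathrm{Ch}_M$ is the Chebyshev polynomial of degree $M$. Property 2 holds. For large $M$, the rescaled interval $A$ contains two consecutive extrema of $\mathrm{Ch}_M$, which gives property 3. ■

### 3.4. The Construction

We now contract the target by an amount proportional to $h$. With enough copies, the contraction absorbs the whole error caused by disagreement.

**Theorem 4** *Let $D$ be a semialgebraic construct that is not a polytope, and let $K$ be a semialgebraic credal set with constant support. There is a table $T$ such that*

$$\Phi_T(D\times\dots\times D)=K.$$

*In particular, $K$ is specified by an acyclic, negation-free $\{D\}$-program.*

**Proof** If $K$ is a point, use a constant table. Otherwise, identify the affine hull of $K$ with $\mathbb R^r$ so that $K$ contains a ball of radius $\kappa>0$ about the origin. Because $K$ is compact and has constant support, there is $\varepsilon>0$ such that every point of its affine hull within distance $\varepsilon$ of $K$ is a probability distribution.

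Take $F$ and $k$ from Lemma 1, and take $\pi,h,s,X,Y$ from Lemma 3. Define

$$\tau(x_1,\dots,x_k)=\eta\sum_{j=1}^kh(x_j),\qquad f=(1-\tau)\,F\big(s(x_1),\dots,s(x_k)\big).$$

Choose $\eta>0$ so small that $|\tau|\le1$ on $Y^k$ and $f(Y^k)$ lies within distance $\varepsilon/2$ of $K$. Apply Lemma 2 to $f$, and choose $N$ so large that

$$\frac CN\le\eta\kappa\qquad\text{and}\qquad\frac CN\,k\,(\operatorname{diam}Y)^2\le\frac\varepsilon2 .\tag{6}$$

We first show that $f_N(X^{kN})\subseteq K$. Let all $x_{ji}\in X$, and evaluate $\tau$ and $F$ at the means $\bar x_j\in X$. By property 1, the $j$th variance in (3) is at most $h(\bar x_j)$. So $0\le\tau\le1$, and (3) and (6) give

$$|f_N-(1-\tau)F|\le\kappa\tau .$$

Thus $f_N=(1-\tau)F+\tau v$ for some $v$ with $|v|\le\kappa$. This is a convex combination of points of $K$.

Conversely, take a point $F(t_1,\dots,t_k)$ of $K$. By property 3, there are $x_j\in X$ with $h(x_j)=0$ and $s(x_j)=t_j$. Set $x_{ji}=x_j$ for every $i$. Then $\tau$ and all the variances vanish, so $f_N=F(t_1,\dots,t_k)$. Hence $f_N(X^{kN})=K$.

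Now substitute $x_{ji}=(\pi p_{ji},\pi p'_{ji})$ with $p_{ji},p'_{ji}\in\Delta_m$. This gives a multi-affine map on $\Delta_m^{2kN}$ that sends $D^{2kN}$ onto $K$. By (3), (6) and the choice of $\eta$, all its values on $\Delta_m^{2kN}$ lie within distance $\varepsilon$ of $K$, so they are probability distributions. The map is therefore $\Phi_T$ for a table $T$. ■

The assumption that $D$ is semialgebraic cannot simply be omitted. If $D$ has countably many extreme points, then so does every set of the form (2) built from $D$, and no such set is a disc.

## 4. Classifying Languages

### 4.1. Three Classes

Theorem 4 leaves no room for a class between the polytopes and the semialgebraic sets.

**Theorem 5** *Let $\mathcal D$ be any family of semialgebraic constructs. Among the credal sets with constant support, $\mathcal D$-programs specify exactly:*

1. *the infinitely monotone ones, if every member of $\mathcal D$ is a point;*
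2. *the polytopes, if every member of $\mathcal D$ is a polytope and some member is not a point;*
3. *the semialgebraic ones, if some member of $\mathcal D$ is not a polytope.*

**Proof** Case 1 concerns sharp programs, and is the result of [5] and [12, Theorem 1]. In case 3, every set of the form (2) is compact, convex and semialgebraic, and Theorem 4 gives the converse.

In case 2, the set (2) is the convex hull of the images of tuples of vertices, so it is a polytope. When vacuous intervals are available, the converse is [12, Theorem 2]. In general, we rerun the proof of Theorem 4 with simpler ingredients.

Some coordinate of some construct ranges over an interval $X=[\ell,u]$ with $\ell<u$. Use this coordinate of one copy for each argument $x_{ji}$, and put $Y=[0,1]$ and $h(x)=(x-\ell)(u-x)$. For points $x_i\in X$,

$$h(\bar x)-\operatorname{Var}(x_1,\dots,x_N)=\frac1N\sum_ih(x_i)\ge0,$$

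so $h\ge\rho_X$. Let $s(x)=(1+\mathrm{Ch}_M(\alpha x+\beta))/2$, where $\alpha\ell+\beta$ and $\alpha u+\beta$ are consecutive extrema of $\mathrm{Ch}_M$ nearest to zero. As $M$ grows, $\alpha$ and $\beta$ tend to zero. So for large $M$ we have $s(Y)\subseteq[0,1]$ and $\{s(\ell),s(u)\}=\{0,1\}$.

Let $F$ be a multi-affine map that sends the vertices of a cube onto the vertices of the target polytope $K$. The proof of Theorem 4 now gives a table whose image lies in $K$ and contains all its vertices. ■

### 4.2. Vacuous Facts

The language of [12] includes vacuous facts such as `[0,1]::v`, which correspond to the construct $\Delta_2$. They allow us to combine different supports. Call a credal set *split* if it is the convex hull of finitely many semialgebraic credal sets, each with constant support. Every polytope is split, since it is the convex hull of finitely many points.

**Corollary 6** *Suppose $\mathcal D$ contains $\Delta_2$ and a semialgebraic construct that is not a polytope. Then $\mathcal D$-programs specify all split credal sets. If every member of $\mathcal D$ is split, they specify no others.*

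**Proof** Apply Theorem 4 to each piece of a split set, and let vacuous facts determine which table is used. The resulting image contains every piece and lies in their convex hull.

Conversely, suppose each $D_j$ in (2) is split. By multi-affinity, (2) is the convex hull of the finitely many images of products of pieces. By (1), the support of $\Phi_T(p_1,\dots,p_N)$ depends only on the supports of the $p_j$. So the convex hull of each of those images has constant support. ■

Thus, in terms of expressivity, the language of non-strict linear constraints has a least proper extension by semialgebraic constructs. It is obtained by adding the disc of Section 1.

### 4.3. Credal Networks and Semidefinite Representations

The program of Theorem 4 is a credal network [4] under strong extension. Its roots all have credal set $D$, and they have one common child with a precise table. This has a consequence for inference by convex optimization. A set is *semidefinite representable* if it is a linear image of the solution set of a linear matrix inequality.

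**Corollary 7** *Let $X$ be a compact convex semialgebraic set that is not a polytope. Every nonempty compact convex semialgebraic set is the image of some $X^N$ under a multi-affine map. Moreover, a credal set has semidefinite representable strong powers of all orders if and only if it is a polytope.*

**Proof** For the first claim, embed both sets affinely in the relative interiors of simplices and apply Theorem 4.

Strong powers of polytopes are polytopes. Conversely, suppose all strong powers of $D$ are semidefinite representable. Then $D$ is semialgebraic. If $D$ were not a polytope, every nonempty compact convex semialgebraic set would be a linear image of a strong power of $D$, and hence semidefinite representable. Scheiderer [15] proved that some such sets are not. ■

For instance, take $X$ to be the ball of density matrices of a qubit. Every real multi-affine function on $X^N$ has the form $\operatorname{Tr}\big(A(\varrho_1\otimes\dots\otimes\varrho_N)\big)$ with $A$ Hermitian. So every nonempty compact convex semialgebraic set is a linear image of the fully separable states of finitely many qubits.

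## 5. Specifying Credal Sets With Varying Support

Corollary 6 does not cover sets in which a curve of extreme points runs into a smaller face of the simplex. We give two obstructions for such sets. The first concerns how fast a probability can vanish, and the second concerns how many different rates of vanishing can be tied together.

### 5.1. Finite Languages

For an integer $d\ge1$, consider the rule

```
P::x(1);Q::x(2);R::x(3) :- R >= Q^d.
```

Its credal set is $K_d=\{q\in\Delta_3:q_3\ge q_2^d\}$. Polynomial lower bounds near zero are a known obstruction for Bernoulli factories [10, 14], where more tosses allow larger exponents. Here the exponent stays bounded however many rules the program has.

**Theorem 8** *For every finite family $\mathcal D$ of semialgebraic constructs there is $\alpha$ such that no $\mathcal D$-program specifies $K_d$ with $d>\alpha$.*

**Proof** For $D\in\mathcal D$ of arity $m$ and $S\subseteq[m]$, let $V_{D,S}$ be the linear span of the members of $D$ supported in $S$. The span of the empty set is $\{0\}$. By the Łojasiewicz inequality and the finiteness of $\mathcal D$, there are $C$ and $\alpha\ge1$ such that

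$$\operatorname{dist}(p,V_{D,S})\le C\,p([m]\setminus S)^{1/\alpha}\quad\text{for all }D,\ S\text{ and }p\in D.\tag{7}$$

Suppose a program specifies $K_d$. Fix a table $T$ in (2) and points $p_j\in D_j$, and put $q=\Phi_T(p_1,\dots,p_N)$. Relabel the outcomes of each rule so that $p_j(1)\ge p_j(2)\ge\cdots$. There are finitely many relabelings, so the constants below do not depend on the $p_j$.

Let $\Pi_{j,i}$ be the orthogonal projection onto $V_{D_j,[i]}$, with $\Pi_{j,0}=0$. Put

$$u_{j,i}=\Pi_{j,i}p_j-\Pi_{j,i-1}p_j=\Pi_{j,i}(p_j-\Pi_{j,i-1}p_j).$$

Then $p_j=\sum_iu_{j,i}$ and $u_{j,i}\in V_{D_j,[i]}$. By (7) and the ordering, $|u_{j,i}|=O(p_j(i)^{1/\alpha})$. Formula (1) extends $\Phi_T$ to a multilinear map, so

$$q_2=\sum_\lambda\Phi_T(u_{1,\lambda_1},\dots,u_{N,\lambda_N})_2 .$$

Fix $\lambda$, and suppose first that $T(\mu)_3=0$ whenever $\mu\le\lambda$ coordinatewise. On tuples of members of the $D_j$ supported in the sets $[\lambda_j]$, the third coordinate of $\Phi_T$ is zero. These values of $\Phi_T$ lie in $K_d$, so their second coordinate is zero too. By multilinearity, the term indexed by $\lambda$ vanishes.

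Otherwise $T(\mu)_3>0$ for some $\mu\le\lambda$, and

$$\prod_jp_j(\lambda_j)\le\prod_jp_j(\mu_j)\le q_3/T(\mu)_3 .$$

The term indexed by $\lambda$ is then $O(q_3^{1/\alpha})$.

Hence $q_2\le C'q_3^{1/\alpha}$, where $C'$ depends only on the program. This inequality defines a convex set, so it holds throughout $K_d$. Applying it to $(1-t-t^d,\,t,\,t^d)$ as $t\downarrow0$ gives $d\le\alpha$. ■

### 5.2. Relational Programs

Return to the rule `[0,1]::heads(X) :- toss(X)` with $L$ tosses, and suppose that its groundings share one probability $\theta$. The credal set for the number of heads is

$$B_L=\operatorname{conv}\Big\{\Big(\tbinom Lk\theta^k(1-\theta)^{L-k}\Big)_{k=0}^L:\theta\in[0,1]\Big\}.$$

It is a construct of arity $L+1$. We show that it cannot be assembled from smaller ones.

We allow conditioning as well. A program *specifies $K$ given evidence* if, for some event $E$ on its stable models, $K$ is the closure of the set of conditional output distributions $\Pr(\cdot\mid E)$. Here $\Pr$ ranges over the convex hull of the distributions of the program, subject to $\Pr(E)>0$. Taking $E$ to be the sure event recovers the earlier notion.

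The proof uses a combinatorial lemma.

**Lemma 9** *Let $L\ge1$, and let $V_0,\dots,V_L$ be disjoint nonempty finite subsets of $\mathbb R^N$ such that*

$$V_k\subseteq\tfrac12\operatorname{conv}V_{k-1}+\tfrac12\operatorname{conv}V_{k+1}\qquad(0<k<L).\tag{8}$$

*Then some coordinate takes at least $L+1$ values on $V_0\cup\dots\cup V_L$.*

**Proof** For each $v\in V_k$ with $0<k<L$, fix a representation as in (8). Draw an arc from $v$ to each point that has positive weight in it. Thus $v$ has arcs into both $V_{k-1}$ and $V_{k+1}$. If a coordinate decreases along one arc out of $v$, it increases along another, and conversely.

For $L=1$ there are two distinct points, and the claim holds. For $L=2$, some coordinate changes along an arc, so it takes at least three values.

Let $L\ge3$, and argue by induction. In the graph induced on $V_1\cup\dots\cup V_{L-1}$, choose a strongly connected component $W$ with no outgoing arcs. It meets each of $V_1,\dots,V_{L-1}$. For $1<k<L-1$, it contains all successors of the points of $W\cap V_k$. So the sets $W\cap V_1,\dots,W\cap V_{L-1}$ satisfy the hypothesis, and some coordinate takes at least $L-1\ge2$ values on $W$.

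By strong connectivity, this coordinate decreases along some arc that starts where it attains its maximum over $W$. It therefore increases along another arc from the same point, and reaches a value above that maximum. In the same way it reaches a value below its minimum over $W$. This gives at least $L+1$ values. ■

We apply the lemma to the exponents with which probabilities vanish. Passing from moment inequalities to convexity conditions on exponents is a standard step in tropical geometry [1].

**Theorem 10** *Let $L\ge2$. If a program with semialgebraic constructs specifies $B_L$, with or without evidence, then one of its constructs has arity at least $L+1$.*

**Proof** Obtain tables as for (2), but let $T(\lambda)_k$ be the probability of output $k$ together with the evidence. Their entries are nonnegative, and every $\Phi_T(p)$ with $p\in D_1\times\dots\times D_N$ is a nonnegative multiple of a member of $B_L$. Let $S$ consist of the normalizations of the nonzero vectors $\Phi_T(p)$. Then $B_L=\operatorname{conv}\overline S$, so every extreme point of $B_L$ lies in $\overline S$.

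Every binomial distribution is an extreme point of $B_L$. Indeed, for $L\ge2$ a mixture determines the variance of $\theta$, and that variance is zero only for a point mass.

So for each $t\in(0,1)$, some point of $S$ is within a factor of two, in every coordinate, of the binomial distribution with $\theta=t/(1+t)$. This condition is semialgebraic, and there are finitely many tables. Hence a single table $T$ works for all small $t$, with semialgebraic selections $p_j(t)\in D_j$. For small $t$, each coordinate $p_j(t)(i)$ is either identically zero or within constant factors of a power $t^{w_j(i)}$.

The rules select their distributions separately, so we may give each its own parameter. For small positive $t_1,\dots,t_N$, put

$$x_k(t_1,\dots,t_N)=\Phi_T\big(p_1(t_1),\dots,p_N(t_N)\big)_k\Big/\tbinom Lk .$$

Let $A_k\subset\mathbb R^N$ consist of the vectors $(w_1(\lambda_1),\dots,w_N(\lambda_N))$ for which $T(\lambda)_k>0$ and no $p_j(t)(\lambda_j)$ is identically zero. This set is nonempty, because $x_k(t,\dots,t)>0$. Define

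$$\mu_k(u)=\min_{a\in A_k}\langle u,a\rangle .$$

There is no cancellation in (1). So when all $u_j>0$, the quantity $x_k(t^{u_1},\dots,t^{u_N})$ is within constant factors of $t^{\mu_k(u)}$ as $t\downarrow0$. By the choice of the $p_j(t)$, the ratio $x_k/x_0$ at $(t,\dots,t)$ is within constant factors of $t^k$. Therefore, with $\mathbf 1=(1,\dots,1)$,

$$\mu_k(\mathbf 1)=\mu_0(\mathbf 1)+k.\tag{9}$$

For any values of the parameters, there is a nonnegative measure $\nu$ with $x_k=\int\theta^k(1-\theta)^{L-k}\,d\nu$ for all $k$. The Cauchy–Schwarz inequality gives $x_k^2\le x_{k-1}x_{k+1}$. Hence, for every $u$ with positive coordinates,

$$2\mu_k(u)\ge\mu_{k-1}(u)+\mu_{k+1}(u)\qquad(0<k<L).\tag{10}$$

Let $V_k$ be the set of points of $A_k$ with least coordinate sum. By (9), these sets are disjoint. For any $v\in\mathbb R^N$ and all small $\epsilon>0$,

$$\mu_k(\mathbf 1+\epsilon v)=\mu_k(\mathbf 1)+\epsilon\min_{a\in V_k}\langle v,a\rangle .$$

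Substituting in (10) and using (9), we obtain

$$2\min_{a\in V_k}\langle v,a\rangle\ge\min_{a\in V_{k-1}}\langle v,a\rangle+\min_{a\in V_{k+1}}\langle v,a\rangle .$$

Since $v$ is arbitrary, the separating hyperplane theorem yields (8). By Lemma 9, some $w_j$ takes at least $L+1$ values. So $D_j$ has arity at least $L+1$. ■

Theorems 4 and 10 together show when shared facts can be replaced by independent constructs. Suppose all imprecise annotations of an acyclic program are shared facts with closed intervals inside $(0,1)$. Its credal set is then semialgebraic and has constant support. Any one curved construct reproduces it, however many groundings there are. For example, $B_2$ does, so vacuous facts shared by just two groundings suffice.

With the interval $[0,1]$, each further grounding adds expressive power. A fact shared by $d$ groundings amounts to a construct of arity $d+1$ for the number of true groundings, followed by a sharp uniform choice of which ones are true. By Theorem 10, for $L\ge2$, no number of facts shared by fewer than $L$ groundings can replace one vacuous fact shared by $L$.

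## 6. Conclusion

We have classified probabilistic answer set languages with closed convex semialgebraic constructs by the credal sets with constant support that they specify. There are three classes, and any single curved construct reaches the largest. When supports vary, neither a finite family of such constructs nor a family of bounded arity is universal.

Two limitations remain. First, Theorem 4 uses real coefficients and gives no useful bound on the number of copies, so it does not provide an efficient translation. Second, beyond the split sets of Corollary 6, we have obstructions but no classification. It would be interesting to find a complete list of invariants that decide when one semialgebraic construct specifies another in the presence of zero probabilities.
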